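# On the Number of Spurious Memories for an Arbitrary Set of $n-k$ Orthogonal Vectors

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Let any $n-k$ orthogonal vectors in $\{1,-1\}^n$, with $1\le k\le n/2$, be stored in a Hopfield network by the outer-product method. We prove that the number of stable states, and the number of $\pm1$ vectors in the span of the stored vectors, are both $2^n n^{-k/2}\exp(O(k^2\log^4 2k))$. This gives the order of magnitude for every fixed $k$, and $2^{n-o(n)}$ spurious ground states whenever $k=o(\sqrt n/\log^2 n)$. For arbitrary rows of a Sylvester matrix, the last conclusion extends to $k=o(n/\log^2 n)$. The main tool is a lower bound on the number of $\pm1$ solutions of an integer linear system that requires no symmetry.**

## I. Introduction

A Hopfield network [11] on $n$ neurons with zero thresholds is specified by a symmetric $n\times n$ matrix $W$. A state $v\in\{1,-1\}^n$ is *stable* if $v=\operatorname{sgn}(Wv)$, where $\operatorname{sgn}(0)=1$. The outer-product method stores $V_1,\dots,V_s\in\{1,-1\}^n$ by taking

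$$W=\sum_{i=1}^s\left(V_iV_i^T-I_n\right).$$

A stable state other than the $V_i$ is a *spurious memory*.

Orthogonal vectors look like the ideal input for this method, since they produce no crosstalk. Bruck and Roychowdhury [2] showed that they can nevertheless create exponentially many spurious memories. One reason is that, for orthogonal vectors with $s<n$, every $\pm1$ vector $v$ in their span satisfies

$$Wv=(n-s)v. \tag{1}$$

Such a vector is stable with the same margin as a stored vector, and it is a global minimum of the energy $-v^TWv$.

Most results in [2] concern specially chosen rows of a Sylvester–Hadamard matrix. The exception is an exact count of the $\pm1$ vectors in the span of any $n-1$, $n-2$ or $n-3$ orthogonal vectors. That count rests on a canonical form for the orthogonal complement, and the authors point out that no such form is available for $n-4$ vectors. They suggest that their examples reflect a general phenomenon. The question is whether a careful choice of orthogonal vectors can avoid it.

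We show that no choice can when $s$ is close to $n$. Write $s=n-k$. Logarithms are natural, and $C$ and the constants in $O(\cdot)$ are absolute. There are three results.

1) *Every orthogonal set* (Theorem 2). For $1\le k\le n/2$, the span contains at least
$$2^n n^{-k/2}\exp(-Ck^2\log^4 2k)$$
vectors of $\{1,-1\}^n$, and the network has at most $2^n n^{-k/2}(2k)^{3k}$ stable states.

2) *Every set of Sylvester rows* (Theorem 3). For $n=2^r$ and $k<n$, the span contains at least $2^{n-kr(r+1)/2}$ vectors of $\{1,-1\}^n$.

3) *Integer linear systems* (Theorem 1). Suppose that a system of $k$ linear equations, with integer coefficients bounded by a fixed power of $n$, has $m$ mutually orthogonal $\pm1$ solutions. If $m/(k^2\log^4 n)\to\infty$, then it has $2^{n-o(n)}$ solutions in $\{1,-1\}^n$.

The first result is in sharp contrast with the random case. With high probability, the span of $s$ random $\pm1$ vectors contains no $\pm1$ vectors except those vectors and their negatives. Odlyzko [17] proved this for $s\le n-10n/\log n$, and Kahn, Komlós and Szemerédi [12] proved it for $s\le n-C$. Spurious states of other random models are studied in [4], [9].

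For orthogonal vectors, upper bounds on the number of $\pm1$ vectors in the span follow from the method of Halász [10], as refined by Ferber, Jain and Zhao [7]. Our upper bound uses that method. The lower bound is the main contribution, and we know of no earlier bound of this kind for all orthogonal sets with $k\ge4$. The Boolean functions with vanishing low-order spectrum, considered in [2], were enumerated asymptotically in [3], [5]. Kuperberg, Lovett and Peled [15] proved a general counting theorem, which requires a transitive symmetry group, short integer vectors spanning the solution space, and $n$ larger than $k^6$. Barvinok and Hartigan [1] assume bounds on certain quadratic forms attached to the system. Those works obtain asymptotic formulas. Our estimate is less precise, but it needs none of these hypotheses.

Section II contains the proofs, and Section III discusses their limits. The proofs use three elementary facts about heights of rational subspaces, which are collected in the Appendix.

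## II. Combinatorial Results

We count $\pm1$ solutions by Fourier inversion. The obstacle is that a combination of the equations may be close to an integer vector without being close to an integer vector in the row space. This happens when the system conceals a congruence on a few variables, or a congruence that behaves like an additional equation. We remove the obstacle by fixing some variables and adding some equations. The point is that few steps of either kind are needed.

For a vector $w$ and a set $B$ of coordinates, $w_B$ is the restriction of $w$ to $B$. For a subspace $F$, we write $F_B=\{w_B:w\in F\}$, and $P_F$ is the orthogonal projection onto $F$. The unit vectors are denoted by $\delta_y$, and $\|\cdot\|$ is the Euclidean norm. If $F\subseteq\mathbb R^J$ is rational, its *height* $h(F)$ is the covolume of $F\cap\mathbb Z^J$ in $F$. We put

$$c(F)=\log h(F)+\dim F .$$

Two vectors of $F$ are *congruent* if their difference lies in $F\cap\mathbb Z^J$. Finally, $\psi(\theta)$ is the squared distance from $\theta$ to $\mathbb Z^J$.

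Let $U\subseteq\mathbb R^n$ have dimension $k\ge1$, let $a\ge2$ and $1\le b\le a$, and assume the following.

- **(A1)** $U$ is spanned by integer vectors with entries of absolute value at most $a$.
- **(A2)** $u_y^2\le (a/n)\|u\|^2$ for all $u\in U$ and all $y$.

Condition (A2) says that $\|P_U\delta_y\|^2\le a/n$. It is automatic if $a\ge n$, and summing it over $y$ gives $k\le a$. Both conditions survive an increase of $a$. In the next two lemmas we therefore assume that $a$ exceeds a sufficiently large absolute constant. Set

$$L=\log a,\qquad D=200kL^2,\qquad q=\frac{10^{-4}}{D},\qquad t=\lceil4L\rceil,\qquad p=\frac q{bt}.$$

Then

$$bkL^3\le 1/p\le10^7\,bkL^3\le a^3. \tag{2}$$

*Lemma 1:* There are a set $J\subseteq\{1,\dots,n\}$ and a rational subspace $F$, with $U_J\subseteq F\subseteq\mathbb R^J$, such that the following hold, where $d=\dim F$.

1) $n-|J|\le10^9\,bk^2L^4$, $\;d\le33kL$, and $h(F)\le n^{k/2}\exp(33kL^2)$.
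2) $w_y^2\le2p\|w\|^2$ for all $w\in F$ and $y\in J$.
3) Every $\theta\in F$ with $\psi(\theta)\le D$ is congruent to a vector of squared norm at most $D$.
4) Every $\theta\in F$ is congruent to a vector with entries in $[-2a^2,2a^2]$.

*Proof:* We start with $J=\{1,\dots,n\}$ and $F=U$, and modify the pair while a potential decreases. A *$\rho$-random* subset contains each element independently with probability $\rho$. Define

$$f_\rho(J,F)=\mathbb E\,c(F_B),\qquad \Phi=f_p+f_q,$$

where $B$ is a $\rho$-random subset of $J$.

*The range of the potential.* By (A1) and Hadamard's inequality, $h(U)\le(a\sqrt n)^k$. Restriction does not increase $c$, by Lemma 3 in the Appendix. Hence initially

$$\Phi\le k\log n+4kL. \tag{3}$$

Call $(J,F)$ *admissible* if $F$ is rational, $F\supseteq U_J$, $n-|J|\le a^4$ and $\dim F\le a^2$. We claim that an admissible pair satisfies

$$f_\rho(J,F)\ge\tfrac k2\log n-6kL\qquad(\rho=p,q). \tag{4}$$

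Since $c\ge0$, this is clear for $n\le a^{12}$. Let $n>a^{12}$, put $z_y=P_U\delta_y$, and consider the operator $G_B=\sum_{y\in B}z_yz_y^T$ on $U$. The sum over all $n$ coordinates is the identity, so

$$G_J\succeq(1-a^5/n)I\succeq\tfrac34I.$$

In the Frobenius norm,

$$\mathbb E\|G_B-\rho G_J\|_{\mathrm{Fr}}^2\le\rho\sum_y\|z_y\|^4\le\rho a^2/n.$$

Thus $G_B\succeq(\rho/2)I$, except with probability at most $16a^2/(\rho n)\le n^{-1/2}$.

Suppose that $G_B\succeq(\rho/2)I$. By the Cauchy–Binet formula, $\det G_B$ is a sum over the $k$-subsets $A\subseteq B$ with $U_A=\mathbb R^A$, and each term is at most $(a/n)^k$. There are therefore at least $(\rho n/(2a))^k$ such subsets. Each of them is contained in an information set of $F_B$, as defined in the Appendix, and an information set has at most $a^{2k}$ subsets of size $k$. Part 1) of Lemma 3 gives

$$h(F_B)^2\ge\left(\frac{\rho n}{2a^3}\right)^k\ge\left(\frac n{a^7}\right)^k.$$

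Hence $f_\rho\ge(1-n^{-1/2})\frac k2\log(n/a^7)$, which implies (4). By (3) and (4), $\Phi$ can fall by at most $16kL$ while the pair remains admissible.

*Deleting a coordinate.* For $y\in J$ and $B\subseteq J\setminus\{y\}$, let

$$\Delta_y(B)=c(F_{B\cup\{y\}})-c(F_B)\ge0.$$

Say that $B$ *controls* $y$ if $\Delta_y(B)<1/3$. In that case, by part 2) of Lemma 3, every $w\in F$ satisfies

$$|w_y|\le\|w_B\|,\qquad\text{and}\qquad w_B\in\mathbb Z^B\ \Longrightarrow\ w_y\in\mathbb Z. \tag{5}$$

Suppose that, for some $y$, a $p$-random subset of $J\setminus\{y\}$ controls $y$ with probability less than $1/2$. We then delete $y$ from $J$ and restrict $F$ to the remaining coordinates. This lowers $f_p$ by $p\,\mathbb E\Delta_y\ge p/6$, and it does not increase $f_q$.

*Adding an equation.* Suppose that no deletion is possible, and that there is a vector

$$\eta\in(\mathbb Z^J+F)\setminus F,\qquad\|\eta\|_\infty\le\tfrac12,\qquad\|\eta\|^2\le D. \tag{6}$$

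We replace $F$ by the rational space $F'=F+\mathbb R\eta$. We will show that this lowers $\Phi$ by at least $1/2$, provided that $\dim F'\le a^2$.

For any $B$, the change $c(F'_B)-c(F_B)$ is zero if $\eta_B\in F_B$. Otherwise, part 3) of Lemma 3 gives

$$c(F'_B)-c(F_B)\le1+\log\|\eta_B\|. \tag{7}$$

In both cases the change is at most $\|\eta_B\|$. At either rate $p$ or $q$, we have $\mathbb E\|\eta_B\|\le\sqrt{qD}=0.01$.

Now let $B$ be $q$-random. We show that $\eta_B$ is usually both short and outside $F_B$. Choose an information set $A$ of $F'$. Then $|A|\le a^2$ and $\eta_A\notin F_A$. Since $tp\le q$, we may couple $B$ with independent $p$-random sets $B_1,\dots,B_t\subseteq J$ so that $B$ contains all of them. Consider the event that

- $\|\eta_B\|\le0.1$, and
- every $y\in A$ is controlled by one of the sets $B_j\setminus\{y\}$.

By Markov's inequality, and because no deletion is possible, its probability is at least $0.99-a^22^{-t}\ge0.74$.

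On this event $\eta_B\notin F_B$. Indeed, suppose that $\eta_B=w_B$ with $w\in F$. Write $\eta=z+w'$, where $z\in\mathbb Z^J$ and $w'\in F$. Then $(w-w')_B=z_B$ is integral. By (5), $(w-w')_y$ is an integer for every $y\in A$, and hence so is $\eta_y-w_y$. But $|\eta_y|\le1/2$, while (5) gives $|w_y|\le0.1$. Therefore $\eta_A=w_A$, contrary to the choice of $A$.

On this event, then, the change in (7) is less than $-1.3$. The total change of $\Phi$ is at most $-1.3\cdot0.74+0.02<-1/2$, as claimed.

*The final pair.* Apply the two operations for as long as possible. While the pair is admissible, there have been at most $32kL$ additions and at most $96kL/p\le10^9bk^2L^4$ deletions. For large $a$,

$$k+32kL+1\le a^2,\qquad10^9bk^2L^4+1\le a^4,$$

so the next pair is admissible as well. By induction the process stops within these bounds.

A deletion increases neither the dimension nor the height. An addition raises the dimension by one and multiplies the height by at most $\sqrt D\le a$. This proves 1).

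At the end no deletion is possible. By (5), $w_y^2\le\|w_B\|^2$ with probability at least $1/2$ for a $p$-random $B\subseteq J\setminus\{y\}$. Since $\mathbb E\|w_B\|^2\le p\|w\|^2$, we obtain 2).

If $\theta\in F$ and $\psi(\theta)\le D$, let $z$ be a nearest integer vector. Since (6) has no solution, $\theta-z\in F$. Thus $z\in F$, which proves 3).

Initially, by (A1), every vector is congruent to one with entries of absolute value at most $ka$. Deletions preserve such a bound. After an addition with $\eta=z+w'$, subtracting an integer multiple of $z$ brings any vector of $F'$ to the form $w+\tau\eta$, with $w\in F$ and $0\le\tau<1$. So the bound grows by at most $1/2$. As $ka+16kL\le2a^2$, this proves 4). □

The space $F$ is regular enough for a local limit estimate. The right-hand side of the new system need not be zero. As in [1], we compensate by using biased independent signs.

*Lemma 2:* Let $J$ and $F$ be as in Lemma 1, and let $x\in\{1,-1\}^J$ satisfy $\|P_Fx\|^2\le2bd$. Then the number of $v\in\{1,-1\}^J$ with $v-x\perp F$ is at least

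$$\frac{2^{|J|}\,(2/\pi)^{d/2}\exp(-2bd)}{4h(F)}.$$

*Proof:* The case $d=0$ is trivial, so let $d\ge1$. By (2), the quantities $pbd$, $pD$ and $d/D$ are all $O(1/L)$. They are therefore as small as we wish.

Put $\mu=P_Fx$. By part 2) of Lemma 1, $\mu_y^2\le4pbd\le1/4$. Choose independent signs $v_y$ with means $\mu_y$, and write $\sigma_y^2=1-\mu_y^2\ge3/4$. For $\theta\in F$ we have $\langle\theta,x\rangle=\langle\theta,\mu\rangle$, so

$$\varphi(\theta):=\mathbb E\exp(i\pi\langle\theta,v-x\rangle)=\prod_{y\in J}\varphi_y(\theta_y),\qquad\varphi_y(\tau)=\mathbb E\exp(i\pi\tau(v_y-\mu_y)).$$

The vector $(v-x)/2$ is integral. Orthogonality of characters on the torus $\mathbb T=F/(F\cap\mathbb Z^J)$ therefore gives

$$\Pr(v-x\perp F)=\frac1{h(F)}\int_{\mathbb T}\varphi(\theta)\,d\theta. \tag{8}$$

Let $\Omega=\{\theta\in F:\|\theta\|^2\le D\}$. On $\Omega$ every entry has absolute value at most $\sqrt{2pD}$, which is small. In particular, $\Omega$ embeds in $\mathbb T$.

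*The integral over $\Omega$.* Put

$$g_y(\tau)=\exp(-\pi^2\sigma_y^2\tau^2/2),\qquad g(\theta)=\prod_yg_y(\theta_y),\qquad Z=\int_Fg\ge(2/\pi)^{d/2}.$$

The third central moment of $v_y$ is $-2\mu_y\sigma_y^2$. By Taylor's formula,

$$|\varphi_y(\tau)-g_y(\tau)|=O(|\mu_y||\tau|^3+\tau^4).$$

Also,

$$|\varphi_y(\tau)|^2=1-\sigma_y^2\sin^2\pi\tau, \tag{9}$$

and so

$$g_y(\tau)^2-|\varphi_y(\tau)|^2=\left(\frac{\sigma_y^4}2-\frac{\sigma_y^2}3\right)(\pi\tau)^4+O(\tau^6).$$

The coefficient in parentheses is at least $1/32$. Thus on $\Omega$ we have $|\varphi_y(\theta_y)|\le g_y(\theta_y)$, and also $g_y(\theta_y)\ge1/2$. Replacing the factors one at a time, we get

$$|\varphi(\theta)-g(\theta)|\le Cg(\theta)\sum_y\left(|\mu_y||\theta_y|^3+\theta_y^4\right)\qquad(\theta\in\Omega). \tag{10}$$

Under the Gaussian density $g/Z$ on $F$, the variance of $\theta_y$ is at most $\lambda_y=\|P_F\delta_y\|^2$. Here $\lambda_y\le2p$ and $\sum_y\lambda_y=d$. The expectation of the sum in (10) is therefore at most

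$$3\sum_y\left(|\mu_y|\lambda_y^{3/2}+\lambda_y^2\right)\le6p\left(\|\mu\|\sqrt d+d\right)=O(pbd).$$

The Gaussian probability of $F\setminus\Omega$ is at most $d/D$. For large $a$ it follows that

$$\operatorname{Re}\int_\Omega\varphi\ge Z/2. \tag{11}$$

*The rest of the torus.* By (9), $|\varphi(\theta)|\le\exp(-\psi(\theta))$. By part 3) of Lemma 1, $\psi>D$ outside the image of $\Omega$. By part 4) and the usual volume bound for covering a norm ball, $\mathbb T$ is covered by the images of at most $(17a^2)^d$ translates of $F\cap[-\frac14,\frac14]^J$.

In one such translate, let $\theta^*$ minimize $\psi$. Every $\theta$ in it has $\|\theta-\theta^*\|_\infty\le1/2$, so

$$\|\theta-\theta^*\|^2=\psi(\theta-\theta^*)\le2\psi(\theta)+2\psi(\theta^*)\le4\psi(\theta).$$

Where $\psi>D$ we thus have $|\varphi(\theta)|\le\exp(-D/2-\|\theta-\theta^*\|^2/8)$. Integrating and summing over the translates gives

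$$\int_{\mathbb T\setminus\Omega}|\varphi|\le(17a^2)^d(8\pi)^{d/2}e^{-D/2}\le Za^{3d}e^{-D/2}\le Ze^{-kL^2}\le Z/4. \tag{12}$$

By (8), (11) and (12), $\Pr(v-x\perp F)\ge Z/(4h(F))$. Each $v$ in this event has $\langle\mu,v\rangle=\langle\mu,x\rangle=\|\mu\|^2$. Its probability is therefore

$$2^{-|J|}\prod_y(1+\mu_yv_y)\le2^{-|J|}\exp(\|\mu\|^2)\le2^{-|J|}\exp(2bd).$$

Dividing gives the lemma. □

Two things are still needed. The deleted variables must be given values consistent with the system, and the added equations need a small right-hand side. A single vector from a weakly correlated family supplies both.

*Theorem 1:* Let $a\ge2$ and $1\le b\le a$, and let $U\subseteq\mathbb R^n$ be a subspace of dimension $k\ge1$ satisfying (A1) and (A2). Let $X$ be a random vector in $\{1,-1\}^n$ with $\mathbb E\langle X,w\rangle^2\le b\|w\|^2$ for all $w\in\mathbb R^n$. Then, with probability at least $1/2$,

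$$\#\{v\in\{1,-1\}^n:v-X\perp U\}\ge2^n n^{-k/2}\exp(-Cbk^2\log^4a).$$

*Proof:* Raising $a$ to a large absolute constant changes only $C$. Take $J$ and $F$ from Lemma 1; they do not depend on the value of $X$. Summing the hypothesis over an orthonormal basis of $F$, extended by zeros, gives $\mathbb E\|P_FX_J\|^2\le bd$. So with probability at least $1/2$, Lemma 2 applies to $x=X_J$.

Extend each vector counted in Lemma 2 by the entries of $X$ outside $J$. Since $F\supseteq U_J$, the extension $v$ satisfies $v-X\perp U$. The bound now follows from part 1) of Lemma 1. □

If $X$ is uniform on $m$ orthogonal $\pm1$ vectors, Bessel's inequality allows $b=n/m$. Taking $U$ to be the row space of a linear system, and $a\ge n$ to be a bound on its coefficients, gives result 3) of the Introduction. We now return to the network.

*Theorem 2:* Let $1\le k\le n/2$, and store any $n-k$ orthogonal vectors of $\{1,-1\}^n$ by the outer-product method. Let $N_{\rm span}$ be the number of $\pm1$ vectors in their span, and let $N_{\rm stable}$ be the number of stable states. Then

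$$\frac{2^n}{n^{k/2}}\exp(-Ck^2\log^42k)\le N_{\rm span}\le N_{\rm stable}\le\frac{2^n}{n^{k/2}}(2k)^{3k}.$$

*Proof:* Let $U$ be the orthogonal complement of the stored vectors. The projection onto $U$ is

$$Q=I_n-\frac1n\sum_iV_iV_i^T.$$

The matrix $nQ$ is integral and positive semidefinite, and its diagonal entries equal $k$. Hence all its entries have absolute value at most $k$. Its columns span $U$, and for $u\in U$,

$$u_y^2=\langle Q\delta_y,u\rangle^2\le\frac kn\|u\|^2. \tag{13}$$

So (A1) and (A2) hold with $a=2k$. Note that the stored vectors need not extend to a Hadamard matrix.

Apply Theorem 1 with $b=2$ and with $X$ uniform on the stored vectors. The condition $v-X\perp U$ says precisely that $v$ is in their span. This proves the first inequality, and (1) proves the second.

For the third, we first bound the number of states with a given value of $Qv$, following [7], [10]. For a set $A$ of coordinates, let $r(A)$ be the rank of the vectors $z_y=Q\delta_y$, $y\in A$. Since $\sum_{y\in A}z_yz_y^T\preceq Q$, taking traces gives $|A|k/n\le r(A)$. With $\ell=\lfloor n/k\rfloor$, we obtain

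$$n-|A|\ge\ell\,(k-r(A))\qquad\text{for every }A.$$

Edmonds' theorem [6] states that a matroid of rank $k$ on $n$ elements satisfying this condition has $\ell$ disjoint bases. Thus $U$ has disjoint information sets $A_1,\dots,A_\ell$.

Let $\theta$ be uniform on $U/(U\cap\mathbb Z^n)$. Each $\theta_{A_j}$ is then uniform on $(\mathbb R/\mathbb Z)^k$. Apply Fourier inversion as in (8), now with unbiased signs, followed by Hölder's inequality. For any state $x$,

$$2^{-n}\#\{v:Qv=Qx\}\le\mathbb E\prod_y|\cos\pi\theta_y|\le\left(\int_{-1/2}^{1/2}\cos^\ell(\pi\tau)\,d\tau\right)^k\le\left(\frac2{\pi\ell}\right)^{k/2}\le\left(\frac kn\right)^{k/2}.$$

The last step uses $\ell\ge2n/(3k)$.

It remains to count the values of $u=nQv$ at stable states. Since $W=kI_n-nQ$, stability implies $v_yu_y\le k$ for all $y$. Also $\sum_yv_yu_y=n\|Qv\|^2\ge0$. Hence $\sum_y|u_y|\le2kn$, and (13) gives

$$\|u\|_\infty^2\le\frac kn\|u\|^2\le2k^2\|u\|_\infty.$$

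So $u$ is an integer vector with $\|u\|_\infty\le2k^2$. It is determined by its $k$ entries on $A_1$, and it therefore takes at most $(4k^2+1)^k$ values. Since $(4k^2+1)\sqrt k\le(2k)^3$, the upper bound follows. □

For fixed $k$, the number of spurious memories is thus of order $2^nn^{-k/2}$ for every orthogonal set. For $k=o(\sqrt n/\log^2n)$, there are $2^{n-o(n)}$ spurious memories with the same energy and margin as the stored vectors.

The constructions in [2] use rows of the Sylvester matrices, defined by

$$H_1=[1],\qquad H_{2m}=\begin{bmatrix}H_m&H_m\\H_m&-H_m\end{bmatrix}.$$

For these matrices $k$ can be much larger, whichever rows are stored. The proof joins two half-length vectors with matching spectra, a familiar device in the enumeration of correlation-immune functions (see, e.g., [16]).

*Theorem 3:* Let $n=2^r$ and $0\le k<n$. The span of any $n-k$ rows of $H_n$ contains at least $2^{n-kr(r+1)/2}$ vectors of $\{1,-1\}^n$. All of them are stable when those rows are stored.

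*Proof:* We use induction on $r$, the case $r=0$ being trivial. The omitted rows have the form $(\chi,\chi)$ with $\chi\in S_+$, or $(\chi,-\chi)$ with $\chi\in S_-$. Here $S_+$ and $S_-$ are sets of rows of $H_{n/2}$, and $|S_+|+|S_-|=k$. We must count the pairs $(v,v')$ of vectors in $\{1,-1\}^{n/2}$ with

$$v+v'\perp S_+,\qquad v-v'\perp S_-.$$

Replacing $v'$ by $-v'$ exchanges the two sets, so we may assume that $|S_+|\le k/2<n/2$. By induction, the set $\mathcal G$ of $\pm1$ vectors orthogonal to $S_+$ has at least $2^{n/2-kr(r-1)/4}$ elements.

Classify these vectors by their inner products with the members of $S_-$. There are at most $(n/2+1)^k\le2^{rk}$ classes. Any ordered pair from a single class satisfies both conditions. By the Cauchy–Schwarz inequality, the number of such pairs is at least

$$|\mathcal G|^2\,2^{-rk}\ge2^{n-kr(r+1)/2}.$$

Stability follows from (1). □

## III. Conclusion

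Every set of $n-o(\sqrt n/\log^2n)$ orthogonal vectors, fewer than $n$ in number, produces $2^{n-o(n)}$ spurious ground states. For Sylvester rows, $o(n/\log^2n)$ rows may be omitted. We close with three remarks.

1) *The exponent in Theorem 1:* The factor $k^2$ cannot be replaced by $k^\gamma$ with $\gamma<\log4/\log3\approx1.26$. Let $\mathbf J$ be the $4\times4$ all-one matrix. The Hadamard matrix $2I-\mathbf J$ has the same signs as $4I-\mathbf J$, which has rank 3. Let $n=4^r$, and let $U$ be the row space of $(4I-\mathbf J)^{\otimes r}$, so that $k=3^r$ and we may take $a=n$. Every row $X$ of $(2I-\mathbf J)^{\otimes r}$ is the sign vector of some $u\in U$ with no zero entries. Hence $v-X\perp U$ forces $v=X$, although a uniformly chosen row has $b=1$.

2) *The square-root range:* By the same reasoning, Theorem 1 implies that an integer matrix with polynomially bounded entries and the sign pattern of a Hadamard matrix has rank $\Omega(\sqrt n/\log^2n)$. Forster [8] proved the bound $\sqrt n$ for arbitrary real entries. An exponent below 2 in Theorem 1 would improve on his bound for these integer matrices. Neither observation rules out a better range in Theorem 2, where the stored vectors are in addition orthogonal to $U$.

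3) *Fewer stored vectors:* We have not settled whether every set of $s$ orthogonal vectors, for all $s<n$, has a number of stable states exponential in $s$. Nor do we know whether the range of Theorem 3 holds for every Hadamard matrix.

## Appendix
## Heights of Rational Subspaces

The notion of height is classical; see Schmidt [18]. We prove the facts used above.

*Definition:* A subspace $F\subseteq\mathbb R^J$ is *rational* if it is spanned by integer vectors. Its *height* $h(F)$ is the volume of $F/(F\cap\mathbb Z^J)$, with $h(\{0\})=1$. As before, $c(F)=\log h(F)+\dim F$.

*Definition:* A set $A\subseteq J$ is an *information set* of $F$ if restriction is a bijection from $F$ to $\mathbb R^A$. Every set $A$ with $F_A=\mathbb R^A$ is contained in an information set.

*Lemma 3:* Let $F\subseteq\mathbb R^J$ be rational.

1) $h(F)^2$ is at least the number of information sets of $F$. In particular, $c(F)\ge0$.
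2) Let $y\in J$ and $B=J\setminus\{y\}$. Then $h(F_B)\le h(F)$ and $c(F_B)\le c(F)$. If $c(F)-c(F_B)<1/3$, then every $w\in F$ has $|w_y|\le\|w_B\|$, and $w_y$ is an integer whenever $w_B$ is integral.
3) If $\eta\in(\mathbb Z^J+F)\setminus F$, then $F+\mathbb R\eta$ is rational and has height at most $\|\eta\|\,h(F)$.

*Proof:* For 1), let the rows of $M$ be a basis of the lattice $F\cap\mathbb Z^J$. By the Cauchy–Binet formula, $h(F)^2=\det MM^T$ is the sum of the squares of the maximal minors of $M$. These minors are integers, and they are nonzero exactly at the information sets.

For 2), suppose first that $\delta_y\in F$. Then $F=F_B\oplus\mathbb R$, the heights agree, and $c(F)-c(F_B)=1$. Otherwise restriction is a bijection from $F$ to $F_B$, and $w_y=\langle\beta,w_B\rangle$ for a fixed $\beta\in F_B$. The inverse of this bijection multiplies volumes by $\sqrt{1+\|\beta\|^2}$. The image of $F\cap\mathbb Z^J$ has some finite index $\iota$ in $F_B\cap\mathbb Z^B$. Therefore

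$$h(F)=\iota\sqrt{1+\|\beta\|^2}\;h(F_B).$$

Since $1/3<\frac12\log2$, a difference smaller than $1/3$ forces $\|\beta\|<1$ and $\iota=1$. These are the two assertions.

For 3), write $\eta=z+w$ with $z\in\mathbb Z^J$ and $w\in F$. Then $F+\mathbb R\eta=F+\mathbb Rz$. Its integer lattice contains $(F\cap\mathbb Z^J)+\mathbb Zz$, whose covolume is $h(F)\operatorname{dist}(z,F)\le h(F)\|\eta\|$. □
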